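# A lower bound for linear and second-order cone representable exact penalties on bilevel programs with linear vector optimization lower level

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel programming; Multiple objective programming; Penalty methods; Extended formulations

**Abstract.** We ask whether the exact penalty of Ankhili and Mansouri can be replaced by an equally compact concave penalty that is exact for a moderate parameter. We construct instances for which it cannot. They have $s$ variables and objectives, box constraints, lower level coefficients in $\{0,\pm1,\pm2\}$, and a concave piecewise linear upper level objective. For every exact penalty whose hypograph is described by a linear or second-order cone program, the product of the size of the program, the slope of the penalty and the penalty parameter is $2^{\Omega(s^{1/8})}$. Yet a concave penalty of slope 1 is exact for every parameter greater than 1. The bound extends to a follower with one objective. It also extends to linear upper level objectives, provided that the penalty is chosen independently of the objective.

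## 1. Introduction

A bilevel program models two decision makers who act in turn. The leader announces a decision $x$, the follower answers with a solution $y$ of a problem that depends on $x$, and the leader pays $F(x,y)$. When the follower has several objectives, the admissible answers may be taken to be the weakly efficient ones. The resulting feasible set is nonconvex even for linear data, and a common remedy is to move the follower's optimality into the objective through a penalty term.

The problem studied here is

$$(P)\qquad \operatorname{Min}\ \{F(x,y):\ x\in X,\ y\in\mathscr E(x)\},$$

where $\mathscr E(x)$ is the weakly efficient set of

$$MOP(x)\qquad \operatorname{Min}\ \{Cy:\ y\in Y(x)\},\qquad Y(x)=\{y\in\mathbb R^m_+:\ Ax+By\le b^0\}.$$

The function $F$ is concave, $X\subset\mathbb R^n_+$ is a polytope, $C$ has $r$ rows, and the sets $Y(x)$ are nonempty and uniformly bounded.

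For $r=1$, penalization by the duality gap goes back to Anandalingam and White (1990). Bolintineanu and El Maghri (1997) penalized the weakly efficient set, and Bonnel and Morgan (2006) studied exterior penalties for a vector lower level. Ankhili and Mansouri (2009) proved that the concave function

$$h(x,y)=\max\{t:\ Cu+t\mathbf 1\le Cy,\ u\in Y(x)\}\tag{1.1}$$

is an exact penalty for $(P)$. Because $h$ is the value of a small linear program, their penalized problem becomes a small bilinear program when $F$ is linear. Other reformulations are due to Calvete and Galé (2011) and Zheng and Wan (2011). For the related big-$M$ constants, Kleinert et al. (2020) showed that validity is hard to check, and Buchheim (2023) gave valid constants of polynomial bit length.

The function $h$ can need a huge parameter, but the obvious examples are easy to repair. Suppose that the follower minimizes $y_1+2^{-T}y_2$ over the unit square and that $F=-y_2$. Then $h$ is exact only for $\mu>2^T$, whereas $y_1+y_2$ is exact for $\mu>1$. It is natural to ask whether such a repair is always possible, by rescaling, by adding objectives, or by using an entirely different linear program of moderate size.

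We show that it is not. To a penalty $g$ we attach two numbers. Its *size* $R(g)$ counts the linear or second-order cone constraints needed to describe its hypograph, with auxiliary variables and arbitrary real coefficients allowed. Its *slope* $L(g)$ is at most its Lipschitz constant. For each fixed $\theta\in(0,1)$ and infinitely many $T$, we construct an instance on a unit cube, with $n+m+r=O(T^8)$ and $F$ concave piecewise linear, such that:

* the distance to the feasible set is a concave penalty of slope 1, exact for every $\mu>1$;
* the penalty $h$ has size $O(T^8)$ and slope at most 2, and is exact for $\mu\ge10T2^T$;
* every penalty $g$ that is exact with parameter $\mu$ satisfies $R(g)L(g)\mu\ge2^{(1-\theta)T}$.

On these instances, therefore, no penalty of polynomial size and slope improves on $h$ by more than a factor $2^{\theta T}T^{O(1)}$. No complexity assumption is used. We know of no earlier lower bound on the penalty parameter that holds for all penalties of small size.

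The proof uses the link between extended formulations and nonnegative rank found by Yannakakis (1991). It leads to a matrix of the form "number of violated constraints minus $\varepsilon$". Such matrices, and the associated monotone linear programs, were studied by Hrubeš (2020), de Oliveira Oliveira and Pudlák (2019), and Fleming et al. (2022). The last paper separates $\varepsilon=1$ from arbitrarily small $\varepsilon$. The rank bounds of Kothari et al. (2017) and Part (2026) are stated for inverse polynomial shifts. We need an exponentially small $\varepsilon$, close to the value at which the rank becomes polynomial. The closest result is that of Göös et al. (2022), who proved, with different formulas and a different argument, that low degree Sherali–Adams refutations can need exponential coefficients.

Several of our tools are borrowed. The network below is an integer flow version of the formulas of Tseitin (1968) on expanders (Urquhart, 1987). The encoding by tables follows Raz and McKenzie (1999). Lemma 2.4 is a variant of the junta approximations of Göös et al. (2016) and Kothari et al. (2017), and uses the greedy partition of Göös et al. (2020). We prove it in the form needed here.

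Section 2 contains the definitions and a bound on the size of lifts. Section 3 gives the instances and the main result. Section 4 treats linear upper level objectives and the follower with one objective.

## 2. Preliminaries and a bound on the size of lifts

A point $y\in Y(x)$ is weakly efficient if no $u\in Y(x)$ satisfies $Cu<Cy$. Set

$$Q=\{(x,y):x\in X,\ y\in Y(x)\},\qquad \mathscr G=\{(x,y)\in Q:y\in\mathscr E(x)\},$$

and let $d(p)$ be the $\ell_1$ distance from $p\in Q$ to $\mathscr G$. We write $[k]=\{1,\dots,k\}$, and $1_{\{\cdot\}}$ for the indicator of a condition.

**Definition 2.1.** A *lift of size* $R\ge1$ of a set $\mathscr H$ expresses $\mathscr H$ as the projection of a set defined by linear equations and by $R$ constraints $M_l(w)\succeq0$, where each $M_l$ is an affine map into the symmetric $2\times2$ matrices.

A linear inequality costs one such constraint. A second-order cone constraint of dimension $j$ costs at most $j$.

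**Definition 2.2.** A *penalty* of $(P)$ is a function $g:Q\to\mathbb R_+$ whose zero set is $\mathscr G$.

(i) It is *exact with parameter* $\mu>0$ if the minimizers of $F+\mu g$ over $Q$ are the solutions of $(P)$.

(ii) Its *slope* is $L(g)=\sup\{g(p)/d(p):p\in Q\setminus\mathscr G\}$.

(iii) Its *size* $R(g)$ is the least size of a lift of $\{(p,t):p\in Q,\ t\le g(p)\}$, and is $+\infty$ if there is no lift.

**Remark 2.1.** The slope must be taken into account, since multiplying $g$ by a constant divides the parameter by that constant. A penalty of finite size is concave. The function $h$ is a concave penalty (Ankhili and Mansouri, 2009, Lemmas 3.1 and 3.2), and (1.1) provides a lift. More generally, suppose that $g(p)=\min_{\lambda\in\mathscr D}\beta(p,\lambda)$, where $\beta$ is affine in each argument and $\mathscr D$ is a polyhedron. By duality, $R(g)$ is at most one plus the number of inequalities defining $Q$ and $\mathscr D$. So our bounds apply to the bilinear reformulations of this kind.

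We use the following known results.

**(F1)** For every large even $N$, there is a cubic graph on $N$ vertices in which at least $|U|/6$ edges leave each set $U$ of at most $N/2$ vertices (Bollobás, 1988).

**(F2)** A polynomial $\Theta$ of degree $j$ in independent uniform signs satisfies $\|\Theta\|_T\le T^{j/2}\|\Theta\|_2$ for $T\ge2$ (Bonami's inequality; O'Donnell, 2014, Theorem 9.21).

**(F3)** Let $(Z_a)$ and $(Z'_b)$ be finite families of positive semidefinite $2\times2$ matrices with $\langle Z_a,Z'_b\rangle\le\Delta$. They can be replaced by such families with the same inner products and with operator norms at most $\sqrt{2\Delta}$ (Briët et al., 2015, Theorem 6).

**(F4)** For $0<\delta\le1/2$, there is a cone $\mathscr K$ of symmetric $2\times2$ matrices that contains the positive semidefinite ones, satisfies $Z+\delta(\operatorname{tr}Z)I\succeq0$ for all $Z\in\mathscr K$, and is the projection of a cone defined by $O(\log(1/\delta))$ linear inequalities (Ben-Tal and Nemirovski, 2001).

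**Lemma 2.1.** *Let $\mathscr H$ have a lift of size $R$. Consider finitely many points $P_b\in\mathscr H$ and finitely many affine functions $\ell_a$, nonnegative on $\mathscr H$, with $\ell_a(P_b)\le\Delta$. For every $T\ge1$, the matrix $(\ell_a(P_b))$ is entrywise within $8R\Delta2^{-T}$ of a sum of $O(RT)$ nonnegative matrices of rank one.*

**Proof.** Let $\mathscr Z$ be the lifted set and $w_0$ a point of its relative interior. If $M_l(w_0)v=0$, then the affine function $\langle v,M_l(\cdot)v\rangle$ is nonnegative on $\mathscr Z$ and zero at $w_0$, so it vanishes on $\mathscr Z$. Hence $M_l(\cdot)v=0$ on $\mathscr Z$ and on its affine hull. On this affine hull, we may therefore add to $M_l$ the orthogonal projector onto $\ker M_l(w_0)$ without changing the constraint.

The system is now strictly feasible. Conic duality gives $c_a\ge0$ and $Z_{la}\succeq0$ with $\ell_a=c_a+\sum_l\langle Z_{la},M_l\rangle$ on $\mathscr Z$. Evaluating at a preimage of $P_b$, we get

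$$\ell_a(P_b)=c_a+\sum_{l=1}^R\langle Z_{la},Z'_{lb}\rangle,\qquad Z'_{lb}\succeq0 .$$

Each term lies in $[0,\Delta]$. By (F3), we may assume that $\operatorname{tr}Z_{la}\operatorname{tr}Z'_{lb}\le8\Delta$.

Apply (F4) with $\delta=2^{-T}$. The linear function $Z\mapsto\langle Z_{la},Z\rangle+\delta\operatorname{tr}Z_{la}\operatorname{tr}Z$ is nonnegative on $\mathscr K$. By Farkas' lemma, it is a nonnegative combination of the slacks of the $O(T)$ inequalities in (F4). For fixed $l$, its values at the points $Z'_{lb}$ thus form a sum of $O(T)$ nonnegative matrices of rank one. These values differ from $\langle Z_{la},Z'_{lb}\rangle$ by at most $8\Delta\delta$. Sum over $l$ and add the matrix $(c_a)$. □

In the sequel, fix $\theta\in(0,1)$ and an integer $q>80/\theta$. Let $D$ be an integer that is sufficiently large in terms of $\theta$ and $q$, and set

$$N=40D,\qquad T=qD,\qquad \kappa=2^q,\qquad k=2^{24}\kappa^3NT^2 .$$

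Note that $N\le T/2$ and $\kappa^D=2^T$. Constants in $O(\cdot)$ may depend on $q$.

Let $G$ be a graph as in (F1), oriented arbitrarily, with a distinguished vertex $v_0$. If $S$ is a set of at most $2D$ vertices, then $G-S$ has a *large component*, that is, one with more than $N/2$ vertices. Otherwise, applying (F1) to every component would give $3|S|\ge(N-|S|)/6$, and so $38D\ge N$.

We define a connected network $\Gamma$ that expresses flow conservation in $G$ digit by digit. Its nodes are the pairs $(v,t)$, with $v$ a vertex of $G$ and $0\le t<T$. The nodes with the same $v$ form the *column* $v$, and $o=(v_0,0)$ is the root. There are two kinds of arcs:

* a *digit arc* from $(v,t)$ to $(v',t)$, of weight $2^t$, for every arc $(v,v')$ of $G$ and every $t$;
* a *carry arc* from $(v,t-1)$ to $(v,t)$, of weight $2^t$, for every $v$ and $1\le t<T$.

Let $w_e$ be the weight of the arc $e$, let $\Delta$ be the number of arcs, and let $\Lambda=\sum_ew_e$. Then

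$$\Delta\le\tfrac52NT,\qquad 8\Lambda<20N2^T\le10T2^T .$$

A *state* of a node $i$ assigns a number $\sigma_e\in\{-2,\dots,2\}$ to each arc incident to $i$, so that

$$\sum_{e\text{ leaves }i}w_e\sigma_e-\sum_{e\text{ enters }i}w_e\sigma_e=1_{\{i=o\}}.\tag{2.1}$$

Each node has at least one state and at most $5^5<2^{12}$ states. For each node, fix a surjection from $\Omega=(\mathbb Z/2)^{12}$ onto its states. The elements of $\Omega$ are called *labels*. Labels at the two ends of an arc $e$ *conflict on* $e$ if their states give different numbers to $e$.

A *labelling* $z$ gives a label $z_i$ to every node. Let $V(z)$ be the number of arcs on which $z$ has a conflict. Summing (2.1) over the nodes shows that $V(z)\ge1$ for every $z$. The next lemma says that this contradiction is almost invisible on few columns.

**Lemma 2.2.** *For each set $S$ of at most $2D$ vertices, there is a probability distribution $\nu_S$ on the labellings of the columns in $S$ such that:*

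(i) *there is no conflict on any arc with both ends in these columns;*

(ii) *if $S'\subset S$ and $\varphi$ depends only on the columns in $S'$, then*
$$|\mathbb E_{\nu_S}\varphi-\mathbb E_{\nu_{S'}}\varphi|\le2N^22^{-T}\|\varphi\|_\infty .$$

**Proof.** Let $\Phi$ be an integer flow on $G$, possibly with negative values, such that $\|\Phi\|_\infty<2^T$. Write $\Phi=\sum_{t<T}2^t\Phi_t$, where $\Phi_t(e)$ is the $t$th binary digit of $|\Phi(e)|$ times the sign of $\Phi(e)$. Let $\operatorname{div}$ denote outflow minus inflow. At a vertex $v$ with $\operatorname{div}\Phi(v)=1_{\{v=v_0\}}$, put, for $1\le t<T$,

$$c_{v,t}=2^{-t}\sum_{j\ge t}2^j\operatorname{div}\Phi_j(v)=2^{-t}\Big(1_{\{v=v_0\}}-\sum_{j<t}2^j\operatorname{div}\Phi_j(v)\Big).$$

The first expression is an integer, and the second has absolute value less than 3. Give the numbers $\Phi_t$ to the digit arcs of level $t$, and $c_{v,t}$ to the carry arc entering $(v,t)$. Then (2.1) holds throughout the column $v$. Choosing a fixed label for each state, we obtain labels for this column. They depend only on the values of $\Phi$ on the three arcs at $v$.

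Fix a spanning tree of $G$, and let $\zeta_1,\dots,\zeta_{N/2+1}$ be the unit circulations around its fundamental cycles. Set $K=\lfloor2^T/N\rfloor$ and $\xi=\sum_j\xi_j\zeta_j$, where the $\xi_j$ are independent and uniform on $\{0,\dots,K-1\}$. Let $\rho_u$ be the unit flow from $v_0$ to $u$ in the tree.

For each $S$, choose a vertex $u$ in the large component of $G-S$. The flow $\xi+\rho_u$ has absolute values less than $2^T$, and it has the required divergence at every vertex other than $u$. Let $\nu_S$ be the law of the resulting labels on the columns in $S$. Assertion (i) holds by construction.

For (ii), let $u'$ be the vertex chosen for $S'$. Both $u$ and $u'$ lie in the large component of $G-S'$. Let $\rho$ be the unit flow along a simple path from $u$ to $u'$ in that component. Then $\zeta=\rho_u+\rho-\rho_{u'}$ is a circulation. Its values off the tree are those of $\rho$, so its coordinates in the basis $(\zeta_j)$ lie in $\{0,\pm1\}$. The total variation distance between the laws of $\xi+\zeta$ and $\xi$ is therefore at most

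$$(N/2+1)/K\le N^22^{-T}.$$

On the arcs incident to $S'$ we have $\rho=0$, and hence $\xi+\rho_u=(\xi+\zeta)+\rho_{u'}$. This proves (ii). □

Let $\mathscr J$ be the cone of functions of $z$ that are sums of nonnegative functions, each depending on at most $2D$ columns.

**Lemma 2.3.** *If $\varepsilon>0$, $J\in\mathscr J$ and $\|V-\varepsilon-J\|_\infty\le\delta$, then*

$$\varepsilon\le3^N\delta+2N^24^N\Delta2^{-T}.$$

**Proof.** We may assume that $\delta\le\varepsilon$, so that $J\le\Delta$. Fix a labelling $z^0$. Let $z^{S}$ agree with $z$ on the columns in $S$ and with $z^0$ elsewhere. For a function $\varphi$ of $z$, set

$$\varphi^{[S]}(z)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\varphi(z^{S'}),\qquad W(\varphi)=\sum_{|S|\le2D}\mathbb E_{\nu_S}\varphi^{[S]} .$$

The function $\varphi^{[S]}$ depends only on the columns in $S$, and $\|\varphi^{[S]}\|_\infty\le2^{|S|}\|\varphi\|_\infty$. The functional $W$ is linear, $W(1)=1$, and $|W(\varphi)|\le3^N\|\varphi\|_\infty$. Hence

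$$W(V-J)\ge\varepsilon-3^N\delta.\tag{2.2}$$

Suppose that $\varphi$ depends only on the columns in $S$, with $|S|\le2D$. Then $\varphi^{[S']}=0$ unless $S'\subset S$, and $\varphi=\sum_{S'\subset S}\varphi^{[S']}$ by Möbius inversion. Lemma 2.2(ii) gives

$$W(\varphi)\le\mathbb E_{\nu_S}\varphi+2N^22^{-T}3^{|S|}\|\varphi\|_\infty.\tag{2.3}$$

Write $J=\sum_{|S|\le2D}J_S$, where $J_S\ge0$ depends only on the columns in $S$. Write $V=\sum_SV_S$, where $V_S$ counts the conflicts on the arcs whose set of end columns is exactly $S$. Both $J_S$ and $V_S$ take values in $[0,\Delta]$, and $\mathbb E_{\nu_S}(V_S-J_S)\le0$ by Lemma 2.2(i). Apply (2.3) to $V_S-J_S$ and sum over $S$. Since $\sum_S3^{|S|}\le4^N$, we get $W(V-J)\le2N^24^N\Delta2^{-T}$. Compare with (2.2). □

A *table* $b$ gives $k$ labels $b_{i1},\dots,b_{ik}$ to every node $i$. A *selection* $a$ gives an index $a_i\in[k]$ to every node. Together they determine the labelling $b(a)=(b_{ia_i})_i$. Let $\mathbb E_z$ denote expectation when $a$ is uniform and, given $a$, the table $b$ is uniform subject to $b(a)=z$.

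**Lemma 2.4.** *If $\varphi(a)$ and $\psi(b)$ take values in $[0,1]$, there is $J\in\mathscr J$ such that*

$$|\mathbb E_z[\varphi(a)\psi(b)]-J(z)|\le3\cdot2^{-T}\quad\text{for all }z.$$

**Proof.** Replace $\psi$ by $\max(\psi,2^{-T})$. This costs an error of at most $2^{-T}$.

*Step 1: partition of the selections.* For a set $\mathcal A$ of selections, put $\lambda(\mathcal A)=k^{-NT}\sum_{a\in\mathcal A}\varphi(a)$. Start with the set $\mathcal A$ of all selections. While $\lambda(\mathcal A)>\kappa^{-D}$, choose a maximal set $I$ of nodes, possibly empty, for which some set $\mathcal A'=\{a\in\mathcal A:a_I=\alpha\}$ satisfies

$$\lambda(\mathcal A')\ge(\kappa/k)^{|I|}\lambda(\mathcal A).$$

Call $\mathcal A'$ a piece and remove it from $\mathcal A$. Since $\lambda(\mathcal A')\le k^{-|I|}$, we have $|I|<D$. If $a$ is drawn from $\mathcal A'$ with probability proportional to $\varphi(a)$, the maximality of $I$ gives

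$$\Pr(a_U=\beta)\le(\kappa/k)^{|U|}\tag{2.4}$$

for every set $U$ of nodes disjoint from $I$ and every $\beta\in[k]^U$.

The selections left at the end contribute at most $\kappa^{-D}=2^{-T}$ to $\mathbb E_z[\varphi\psi]$. A piece contributes $\lambda(\mathcal A')H(z)$, where $H(z)$ is the mean of $\psi(b)$ when $a$ is drawn from the piece as above and $b$ is uniform subject to $b(a)=z$. The numbers $\lambda(\mathcal A')$ sum to at most 1. It therefore suffices to approximate each $H$ within $2^{-T}$ by an element of $\mathscr J$.

*Step 2: Fourier coefficients.* Fix a piece and fix $z_I$. Let $b$ now be independent of $a$, and uniform subject only to $b_{i\alpha_i}=z_i$ for $i\in I$. Put $\gamma=\mathbb E\psi(b)\in[2^{-T},1]$. The characters $\chi$ of $\Omega$ take the values $\pm1$ and satisfy $\sum_\chi\chi(\omega)\chi(\omega')=|\Omega|1_{\{\omega=\omega'\}}$. Hence

$$H(z)=\gamma+\sum_{U,\chi}c_{U,\chi}\prod_{i\in U}\chi_i(z_i),\qquad c_{U,\chi}=\mathbb E\Big[\psi(b)\prod_{i\in U}\chi_i(b_{ia_i})\Big].$$

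Here $U$ runs over the nonempty sets of nodes disjoint from $I$, and $\chi=(\chi_i)_{i\in U}$ runs over the families of nontrivial characters.

Fix $j\ge1$ and one nontrivial character $\chi_i$ for every $i\notin I$. Consider

$$\Theta(b)=\sum_{|U|=j}\operatorname{sign}(c_{U,\chi})\sum_{\beta\in[k]^U}\Pr(a_U=\beta)\prod_{i\in U}\chi_i(b_{i\beta_i}).$$

This is a polynomial of degree $j$ in the independent uniform signs $\chi_i(b_{il})$, $i\notin I$, $l\in[k]$. Its monomials are distinct, so (2.4) gives $\|\Theta\|_2^2\le(NT\kappa/k)^j$. By Hölder's inequality, (F2), and $\gamma^{-1/T}\le2$,

$$\sum_{|U|=j}|c_{U,\chi}|=\mathbb E[\psi\Theta]\le\gamma^{1-1/T}\|\Theta\|_T\le2\gamma\Big(\frac{NT^2\kappa}{k}\Big)^{j/2}=2\gamma(2^{12}\kappa)^{-j}.$$

Average over the choice of the characters. Each pair $(U,\chi)$ with $|U|=j$ occurs with probability $(2^{12}-1)^{-j}$. Thus

$$\sum_{|U|=j}\sum_\chi|c_{U,\chi}|\le2\gamma\kappa^{-j}.\tag{2.5}$$

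*Step 3: truncation.* Since $\kappa\ge3$, inequality (2.5) shows that all the $|c_{U,\chi}|$ sum to at most $\gamma$, and that those with $|U|>D$ sum to at most $2^{-T}$. Dropping the latter terms leaves

$$\Big(\gamma-\sum_{|U|\le D,\ \chi}|c_{U,\chi}|\Big)+\sum_{|U|\le D,\ \chi}\Big(|c_{U,\chi}|+c_{U,\chi}\prod_{i\in U}\chi_i(z_i)\Big).$$

Each bracket is nonnegative and depends on at most $D$ nodes. Multiply by the indicator of the fixed value of $z_I$, and sum over these values. Each resulting term depends on at most $2D$ nodes, so the sum lies in $\mathscr J$. □

**Theorem 2.1.** *Let $\mathscr H$ have a lift of size $R$, and let $\varepsilon>0$. Suppose that there are points $P_b\in\mathscr H$ and affine functions $\ell_a$, nonnegative on $\mathscr H$, such that*

$$\ell_a(P_b)=V(b(a))-\varepsilon$$

*for all selections $a$ and all tables $b$. Then $\varepsilon\le R\,2^{-(1-\theta)T}$.*

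**Proof.** Set $\eta=8R\Delta2^{-T}$. Since $T$ is large, there is nothing to prove if $\varepsilon\le\eta$. Otherwise, the approximating matrix of Lemma 2.1 has entries at most $\Delta$. Each of its $O(RT)$ terms can then be written as $\Delta\varphi(a)\psi(b)$, with $\varphi$ and $\psi$ taking values in $[0,1]$.

We have $\mathbb E_zV(b(a))=V(z)$. Applying Lemma 2.4 to each term gives $J\in\mathscr J$ with

$$\|V-\varepsilon-J\|_\infty\le\eta+O(RT\Delta2^{-T})=O(RT^32^{-T}).$$

By Lemma 2.3, $\varepsilon=O(RT^44^N2^{-T})$. Finally, $4^N=2^{80T/q}$ and $80/q<\theta$, which gives the result for large $T$. □

## 3. Penalization of the problem $(P_T)$

We now define an instance $(P_T)$ of $(P)$ with $X=[0,1]^n$ and $Y(x)=Y=[0,1]^m$.

**The lower level.** Let $\Pi$ be the linear space of pairs $(\pi,\tau)$, with $\tau\in\mathbb R$ and with one coordinate $\pi_{i\alpha e}$ for each node $i$, each $\alpha\in[k]$ and each arc $e$ incident to $i$, such that

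$$\sum_{e\text{ leaves }i}w_e\pi_{i\alpha e}-\sum_{e\text{ enters }i}w_e\pi_{i\alpha e}=\tau1_{\{i=o\}}\qquad\text{for all }i,\alpha.\tag{3.1}$$

At a node $(v,t)$, every arc has weight $2^t$ or $2^{t+1}$. Each equation can thus be solved for the coordinate of one digit arc, with coefficients in $\{0,\pm1,\pm2\}$. The other coordinates, including $\tau$, are *free*, and they parametrize $\Pi$.

The follower's variable is $y=(y^0,y^+,y^-)$. The block $y^0$ has a coordinate $y^0_{e\alpha\beta}$ for each arc $e$ and all $\alpha,\beta\in[k]$. The blocks $y^+$ and $y^-$ are indexed by the free coordinates. Let $(\pi,\tau)$ be the element of $\Pi$ with free coordinates $y^+-y^-$. The follower's objectives are

$$f_0(y)=-\tau,\qquad f_{e\alpha\beta}(y)=y^0_{e\alpha\beta}+\pi_{i\alpha e}-\pi_{j\beta e}\quad(e=(i,j),\ \alpha,\beta\in[k]).$$

They form a matrix $C$ with entries in $\{0,\pm1,\pm2\}$. The weakly efficient set $\mathscr E$ does not depend on $x$.

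**The upper level.** The leader has a variable $x_{i\alpha\omega}$ for each node $i$, each $\alpha\in[k]$ and each $\omega\in\Omega$. Let $\Omega_e$ be the set of pairs of labels that conflict on $e$. Set

$$\begin{aligned}F(x,y)={}&\sum_{i,\alpha}\min_{\omega}(1-x_{i\alpha\omega})+\sum_l(y_l^++y_l^-)\\&+\sum_{e=(i,j)}\sum_{\alpha,\beta}\min\Big\{1-y^0_{e\alpha\beta},\sum_{(\omega,\omega')\in\Omega_e}\min(x_{i\alpha\omega},x_{j\beta\omega'})\Big\}.\end{aligned}$$

This function is concave and piecewise linear. It is nonnegative on $Q$, takes integer values at the vertices of $Q$, and is 1-Lipschitz in $y$ for the $\ell_1$ norm. Since $k=O(T^3)$ and $\Delta=O(T^2)$, we have $n+m+r=O(T^8)$.

To a table $b$ we attach the following vertex $p^b=(x^b,y^b)$ of $Q$. The coordinate $x_{i\alpha\omega}$ equals 1 exactly when $b_{i\alpha}=\omega$. For $e=(i,j)$, the coordinate $y^0_{e\alpha\beta}$ equals 1 exactly when $b_{i\alpha}$ and $b_{j\beta}$ conflict on $e$. Finally, $y^+=y^-=0$. To a selection $a$ we attach the linear function $d_a(y)=\sum_{e=(i,j)}y^0_{ea_ia_j}$. Then

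$$F(p^b)=0,\qquad d_a(y^b)=V(b(a)).\tag{3.2}$$

**Lemma 3.1.** *For every selection $a$, the face $\{y\in Y:d_a(y)=0\}$ is contained in $\mathscr E$. Consequently, $d(x,y)\le d_a(y)$ on $Q$.*

**Proof.** Summing (3.1) over the pairs $(i,a_i)$ gives

$$f_0(y)+\sum_{e=(i,j)}w_ef_{ea_ia_j}(y)=\sum_{e=(i,j)}w_ey^0_{ea_ia_j}.$$

Every point of the face minimizes this nonzero nonnegative combination of the objectives, and is therefore weakly efficient. The $\ell_1$ distance from $y$ to the face is $d_a(y)$. □

**Lemma 3.2.** *We have $F+8\Lambda h\ge1$ on $Q$, and the optimal value of $(P_T)$ is 1.*

**Proof.** By concavity, it suffices to prove the inequality at the vertices of $Q$. There $F$ is a nonnegative integer and $h\ge0$, so we need only consider a vertex $(x,y)$ with $F(x,y)=0$.

At such a vertex $y^+=y^-=0$, and we can choose a table $b$ with $x_{i\alpha b_{i\alpha}}=1$ for all $i,\alpha$. Moreover, $y^0_{e\alpha\beta}=1$ whenever $b_{i\alpha}$ and $b_{j\beta}$ conflict on $e=(i,j)$. Let $\pi^b_{i\alpha e}$ be the number that the state of $b_{i\alpha}$ gives to $e$. By (2.1), $(\pi^b,1)\in\Pi$. Also,

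$$|\pi^b_{i\alpha e}|\le2,\qquad \pi^b_{i\alpha e}-\pi^b_{j\beta e}\le4y^0_{e\alpha\beta}.$$

We add a correction in order to improve all the objectives strictly. Let $\Lambda_i$ be the total weight of the arcs entering $i$. Let $\Psi$ be the flow that sends $\Lambda_i$ units from each node $i$ to $o$ along a spanning tree of $\Gamma$. Then $|\Psi_e|\le\Lambda$ and $\operatorname{div}\Psi(i)=\Lambda_i-\Lambda1_{\{i=o\}}$. For $e=(i,j)$ and all $\alpha,\beta$, set

$$\pi'_{i\alpha e}=\Psi_e/w_e,\qquad \pi'_{j\beta e}=\Psi_e/w_e+1 .$$

Then $(\pi',-\Lambda)\in\Pi$ and $\|\pi'\|_\infty\le2\Lambda$. The element

$$(\pi,\tau)=\tfrac14(\pi^b,1)+\tfrac1{8\Lambda}(\pi',-\Lambda)$$

of $\Pi$ satisfies $\|\pi\|_\infty\le3/4$ and $\tau=1/8$. Let $u=(0,u^+,u^-)\in Y$, where $u^+$ and $u^-$ are the positive and negative parts of its free coordinates. We obtain

$$f_0(u)=f_0(y)-\tfrac18,\qquad f_{e\alpha\beta}(u)\le y^0_{e\alpha\beta}-\tfrac1{8\Lambda}=f_{e\alpha\beta}(y)-\tfrac1{8\Lambda}.$$

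Thus $h(x,y)\ge1/(8\Lambda)$, which proves the inequality. In particular, $F\ge1$ on $\mathscr G$.

It remains to attain the value 1. Take a table $b$ in which every label at every node other than $o$ represents the zero state. Let $x$ equal $x^b$, except that $x_{o1\omega}=0$ for all $\omega$. Let $y^+=y^-=0$, let $y^0_{e11}=0$ for all $e$, and let the other coordinates of $y^0$ be 1. Then $F(x,y)=1$. Lemma 3.1 with $a=(1,\dots,1)$ shows that $y\in\mathscr E$. □

**Theorem 3.1.** *The following assertions hold for $(P_T)$.*

(1) *The function $d$ is a concave piecewise linear penalty of slope 1, exact for every $\mu>1$.*

(2) *The function $h$ has size $O(T^8)$ and slope at most 2, and is exact for every $\mu\ge10T2^T$.*

**Proof.** (1) The set $\mathscr E$ is the union of the solution sets of the weighted sum problems, so it is a union of faces of $Y$. The $\ell_1$ distance to a face of the cube is affine on the cube. Hence $d$ is a minimum of finitely many affine functions. Since $F$ is 1-Lipschitz in $y$ and $\mathscr G=X\times\mathscr E$, Lemma 3.2 gives $F+d\ge1$. Thus $F+\mu d\ge1+(\mu-1)d$, which proves exactness for $\mu>1$.

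(2) The size is read from (1.1). The function $h$ does not depend on $x$, and it is 2-Lipschitz in $y$ because the entries of $C$ are at most 2 in absolute value. By Lemma 3.2, $F+\mu h\ge1+(\mu-8\Lambda)h$, and $8\Lambda<10T2^T$. □

We can now state the main result. Recall that $F$ has minimum 0 over $Q$ and minimum 1 over $\mathscr G$.

**Theorem 3.2.** *Let $g$ be any penalty of $(P_T)$ with finite size and slope.*

(1) *There is a table $b$ such that $g(p^b)\le R(g)L(g)2^{-(1-\theta)T}$.*

(2) *For every $\mu>0$,*
$$\inf_Q\,(F+\mu g)\le R(g)L(g)\mu\,2^{-(1-\theta)T}.$$

(3) *If $g$ is exact with parameter $\mu$, then*
$$R(g)L(g)\mu\ge2^{(1-\theta)T}.$$

**Proof.** (1) Let $\mathscr H$ be the hypograph of $g$ over $Q$, and let $t_0=\min_bg(p^b)$. By (3.2) and Lemma 3.2, no $p^b$ lies in $\mathscr G$. Hence $t_0>0$ and $L(g)>0$. The points $P_b=(p^b,t_0)$ lie in $\mathscr H$.

By Lemma 3.1, $g(x,y)\le L(g)d_a(y)$ on $Q$. The affine functions

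$$\ell_a(x,y,t)=d_a(y)-t/L(g)$$

are therefore nonnegative on $\mathscr H$. By (3.2), $\ell_a(P_b)=V(b(a))-t_0/L(g)$. Theorem 2.1 gives $t_0/L(g)\le R(g)2^{-(1-\theta)T}$.

(2) Evaluate $F+\mu g$ at the point $p^b$ given by (1).

(3) If $g$ is exact, the infimum in (2) equals 1. □

**Remark 3.1.** In terms of $s=n+m+r$, the bound in (3) is $2^{\Omega(s^{1/8})}$. The penalty may be designed with full knowledge of $F$ and of the solutions of $(P_T)$. Assertion (2) says more than the failure of exactness: if the size, the slope and the parameter are all $2^{o(T)}$, penalization closes only an exponentially small part of the gap between 0 and 1.

## 4. All linear case

The penalty $h$ is built from the lower level alone and serves for every upper level objective. For penalties with this property, the lower bound persists when the objective is linear.

**Theorem 4.1.** *Keep the constraints and the lower level of $(P_T)$, and let $g$ be a penalty with finite size and slope. There is a linear function $\widetilde F(y)$, with coefficients $\pm1$, for which exactness of $g$ with parameter $\mu$ implies $R(g)L(g)\mu\ge2^{(1-\theta)T}$. For every linear function of $y$ with coefficients $\pm1$, the penalty $d$ is exact for all $\mu>1$.*

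**Proof.** Take $b$ from Theorem 3.2(1). On the cube, $\|y-y^b\|_1$ is a constant plus a linear function $\widetilde F$ with coefficients $\pm1$. It vanishes at $y^b$. It is at least 1 on $\mathscr E$, because $\mathscr E$ is a union of faces that do not contain the vertex $y^b$. Exactness therefore forces $\mu g(p^b)\ge1$, which gives the bound. The last assertion is proved as in Theorem 3.1(1). □

**Remark 4.1.** The penalty must be chosen before the linear objective. Indeed, fix such an objective $\widetilde F$, with optimal value $F^*$. Let $g_0$ be the concave envelope over $Q$ of $\max(0,F^*-\widetilde F)$. Its hypograph is the convex hull of two polyhedra with the same recession cone, and has a lift of size $O(n+m)$ by the disjunctive formulation of Balas (1998). Since $d$ is concave and majorizes $\max(0,F^*-\widetilde F)$, we have $0\le g_0\le d$. So $g_0+h$ is a penalty of polynomial size and slope at most 3, exact for $\mu=1$.

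Finally, we pass to a follower with one objective. In the problem $(P'_T)$, the leader chooses $(x,y)\in Q$ and the follower solves

$$\operatorname*{Min}_{u,t}\ \{-t:\ Cu+t\mathbf 1\le Cy,\ u\in[0,1]^m,\ t\ge0\}.$$

The leader's objective is $F(x,u)$. The follower's feasible sets are uniformly bounded and contain $(y,0)$. Thus $(P'_T)$ is an instance of $(P)$ with $r=1$, with $O(T^8)$ variables and constraints, and with constraint coefficients in $\{0,\pm1,\pm2\}$. Its penalty (1.1) is the optimality gap $h'=h(x,y)-t$.

**Theorem 4.2.** *The following assertions hold for $(P'_T)$.*

(1) *The penalty $h'$ is exact for $\mu\ge10T2^T$. The function $d(x,u)+h'$ is a concave penalty of slope at most 2, exact for $\mu\ge1$.*

(2) *Every penalty $g'$ that is exact with parameter $\mu$ satisfies $R(g')L(g')\mu\ge2^{(1-\theta)T-1}$.*

(3) *For every penalty $g'$, there is a linear objective $\widetilde F(u)$, with coefficients $\pm1$, for which exactness of $g'$ implies the same inequality.*

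**Proof.** Let $Q'$ and $\mathscr G'$ be the sets of Section 2 for $(P'_T)$. If $(x,y,u,t)\in Q'$ and $Cu'+h(x,u)\mathbf 1\le Cu$, then $Cu'+(h(x,u)+t)\mathbf 1\le Cy$. Hence

$$h'(x,y,u,t)\ge h(x,u).\tag{4.1}$$

In particular, $u\in\mathscr E$ on $\mathscr G'$. The linear map $\iota(x,y)=(x,y,y,0)$ satisfies $\iota^{-1}(Q')=Q$ and $\iota^{-1}(\mathscr G')=\mathscr G$, and it preserves the leader's objective. So the optimal value of $(P'_T)$ is 1.

(1) By (4.1) and Lemma 3.2, $F(x,u)+8\Lambda h'\ge1$, which gives the first claim. By (4.1), the concave function $d(x,u)+h'$ vanishes exactly on $\mathscr G'$. It is 2-Lipschitz, since its first term depends only on $u$ and its second only on $(y,t)$. Its exactness follows from $F+d\ge1$.

(2) We may assume that $g'$ has finite size and slope. The function $g=g'\circ\iota$ is a penalty of $(P_T)$. Substituting $\iota$ in a lift shows that $R(g)\le R(g')$. Since $\iota$ at most doubles $\ell_1$ distances, $L(g)\le2L(g')$. Exactness of $g'$ gives $\mu g(p^b)\ge1$ for every $b$, and Theorem 3.2(1) concludes.

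(3) Define $g$ as in (2), take $b$ from Theorem 3.2(1), and use the objective $\|u-y^b\|_1$, which is linear up to a constant. It is at least 1 on $\mathscr G'$ and vanishes at $\iota(p^b)$. Exactness again gives $\mu g(p^b)\ge1$. □

**Remark 4.2.** These bounds concern the magnitude of the penalty term. A parameter of order $T2^T$ still has polynomial bit length. We do not claim that the exponent $1/8$ is best possible, and the proof does not cover lifts with semidefinite blocks of order greater than 2.

## References

Anandalingam, G., White, D.J., 1990. A solution method for the linear static Stackelberg problem using penalty functions. IEEE Transactions on Automatic Control 35, 1170–1173.

Ankhili, Z., Mansouri, A., 2009. An exact penalty on bilevel programs with linear vector optimization lower level. European Journal of Operational Research 197, 36–41.

Balas, E., 1998. Disjunctive programming: Properties of the convex hull of feasible points. Discrete Applied Mathematics 89, 3–44.

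Ben-Tal, A., Nemirovski, A., 2001. On polyhedral approximations of the second-order cone. Mathematics of Operations Research 26, 193–205.

Bolintineanu, S., El Maghri, M., 1997. Pénalisation dans l'optimisation sur l'ensemble faiblement efficient. RAIRO Operations Research 31, 295–310.

Bollobás, B., 1988. The isoperimetric number of random regular graphs. European Journal of Combinatorics 9, 241–244.

Bonnel, H., Morgan, J., 2006. Semivectorial bilevel optimization problem: Penalty approach. Journal of Optimization Theory and Applications 131, 365–382.

Briët, J., Dadush, D., Pokutta, S., 2015. On the existence of 0/1 polytopes with high semidefinite extension complexity. Mathematical Programming 153, 179–199. Theorem numbering as in arXiv:1305.3268.

Buchheim, C., 2023. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. Operations Research Letters 51, 618–622.

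Calvete, H.I., Galé, C., 2011. On linear bilevel problems with multiple objectives at the lower level. Omega 39, 33–40.

de Oliveira Oliveira, M., Pudlák, P., 2019. Representations of monotone Boolean functions by linear programs. ACM Transactions on Computation Theory 11 (4).

Fleming, N., Göös, M., Grosser, S., Robere, R., 2022. On semi-algebraic proofs and algorithms. ECCC Report TR22-003.

Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., Tao, R., 2022. Separations in proof complexity and TFNP. arXiv:2205.02168.

Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D., 2016. Rectangles are nonnegative juntas. SIAM Journal on Computing 45, 1835–1869.

Göös, M., Pitassi, T., Watson, T., 2020. Query-to-communication lifting for BPP. SIAM Journal on Computing 49 (4).

Hrubeš, P., 2020. On ε-sensitive monotone computations. Computational Complexity 29.

Kleinert, T., Labbé, M., Plein, F., Schmidt, M., 2020. There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization. Operations Research 68, 1716–1721.

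Kothari, P.K., Meka, R., Raghavendra, P., 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. Proceedings of STOC 2017. arXiv:1610.02704.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

Part, F., 2026. Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055.

Raz, R., McKenzie, P., 1999. Separation of the monotone NC hierarchy. Combinatorica 19, 403–435.

Tseitin, G.S., 1968. On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II, 115–125.

Urquhart, A., 1987. Hard examples for resolution. Journal of the ACM 34, 209–219.

Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43, 441–466.

Zheng, Y., Wan, Z., 2011. A solution method for semivectorial bilevel programming problem via penalty method. Journal of Applied Mathematics and Computing 37, 207–219.
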